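\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prox}{\operatorname{Prox}}
\newcommand{\BDD}{\textup{(B$_{\textup{D-D}}$)}}
\newcommand{\BDDs}{\textup{(B$'_{\textup{D-D}}$)}}
\newcommand{\Bd}[1]{\textup{(B$_{#1}$)}}
\newcommand{\Bs}[1]{\textup{(B$'_{#1}$)}}

\title{A Two-Envelope Analysis of the Subgradient Methods for Composite Weakly Convex and Non-Lipschitz Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Zhu, Zhao and Zhang on the proximal subgradient method for minimizing $f+r$, where $f$ and $r$ are weakly convex and the objective need not be Lipschitz. A single recursion covers all three of their subgradient bounds and gives the $O(1/\sqrt T)$ rate. It holds for a whole interval of Moreau envelope parameters, so the difference of two envelopes converges along the iterates. That difference lies between two multiples of squared envelope gradients, and asymptotic stationarity follows at once. The usual crossing argument is not needed, and neither are the step length and gradient Lipschitz estimates on which it depends. The same proof gives their stochastic theorem without its level-boundedness assumption.
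\end{abstract}

\noindent{\bf Keywords:} proximal subgradient, weak convexity, Moreau envelope, stochastic subgradient.

\noindent{\bf MSC Classification:} 90C26, 90C15, 65K05.

\section{Introduction}

The subject of this paper is the composite problem
\begin{equation}\label{eq:problem}
\min_{x\in\X}\ \varphi(x):=f(x)+r(x).
\end{equation}
Here $\X\subseteq\R^d$ is nonempty, closed and convex, and $f,r:\X\to\R$ are lower semicontinuous and weakly convex with moduli $\rho,\eta\ge0$. We assume that $\varphi^*:=\inf_{\X}\varphi$ is finite. Starting from $x^0\in\X$, the proximal subgradient method (Prox-SubGrad) chooses $g(x^k)\in\partial f(x^k)$ and a stepsize $\alpha_k>0$, and sets
\begin{equation}\label{eq:alg}
x^{k+1}:=\arg\min_{y\in\X}\ \langle g(x^k),y\rangle+r(y)+\frac1{2\alpha_k}\|y-x^k\|^2 .
\end{equation}
Progress is measured by the gradient of the Moreau envelope $\varphi_\lambda$. The main theorem of Zhu, Zhao and Zhang \cite[Theorem 4.1]{ZZZ} replaces Lipschitz continuity of $\varphi$ by growth conditions on the subgradients. It gives the rate $\min_{k\le T}\|\nabla\varphi_\lambda(x^k)\|^2=O(1/\sqrt T)$, bounds on the subgradients and steps along the trajectory, and the limit $\nabla\varphi_\lambda(x^k)\to0$. We give a simpler proof of that theorem and of its stochastic counterpart \cite[Theorem 5.1]{ZZZ}.

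\subsection{A motivating example}

Consider robust regression with a quadratic penalty:
\[
f(x)=\frac1n\sum_{i=1}^n\log\bigl(1+|\langle a_i,x\rangle-b_i|\bigr),\qquad r(x)=\|Cx\|^2,\qquad \X=\R^d .
\]
The loss is weakly convex and Lipschitz. The penalty is not Lipschitz when $C\ne0$, and $\varphi$ may have unbounded level sets. A descent estimate shows that $\sum_k\alpha_k\|\nabla\varphi_\lambda(x^k)\|^2<\infty$, but this makes the gradient small only along a subsequence. The customary passage to the whole sequence requires steps of length $O(\alpha_k)$, and extra assumptions on $r$ or on the level sets are introduced for that purpose. Our argument makes this passage using envelope values alone.

\subsection{Related literature}

Davis and Drusvyatskiy \cite{DD} introduced the Moreau envelope as a potential for these methods. Their analysis of model-based methods tests the strongly convex subproblem at the proximal point, and covers \eqref{eq:alg} when $f$ is Lipschitz. Our Lemma~\ref{lem:rec} is a rearrangement of their argument. For $r=0$, Lei \cite[Appendix G]{Lei} allowed the subgradients to grow with the function value, and Li, Zhao, Zhu and So \cite{LZZS} treated normalized steps. The bounding conditions used below are those of \cite{ZZZ}. Jiang, Bi and Zhang \cite[Theorem 2.1]{JBZ} recently extended the rate to Bregman distances, for all $\lambda<1/(\rho+\eta)$ and with a sharper leading constant. Both \cite{ZZZ} and \cite{JBZ} derive one recursion for bounds on $\partial f$ and another for bounds on $\partial\varphi$.

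The limit $\nabla\varphi_\lambda(x^k)\to0$ is usually obtained by a crossing argument, familiar from smooth optimization \cite{BT}. One supposes that the gradient norm passes infinitely often between two positive levels. Lipschitz continuity of the gradient and a bound on the steps then show that every passage contributes a fixed amount to a convergent series. In \cite{ZZZ} this stage is supplied by Lemma A.3, which is quoted from earlier work. Li and Milzarek \cite{LM} give a general stochastic version and apply it to model-based methods with a Lipschitz regularizer.

The inequality that we use instead, Lemma~\ref{lem:two}, is classical in form. It is the analogue for envelopes of the two-sided bound on the D-gap function of Peng \cite{Peng} and of Yamashita, Taji and Fukushima \cite{YTF}. For smooth problems, Bottou, Curtis and Nocedal \cite[Section 4.3]{BCN} avoid crossings by showing that the expected squared gradient norm itself converges, at the price of a higher smoothness assumption. Envelopes with a varying parameter serve as potentials in the last-iterate bounds of Condat and Richt\'arik \cite{CR}. We are not aware of an earlier use of two envelopes to prove asymptotic stationarity of a subgradient method.

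\subsection{Main contributions and outline of the paper}

There are two simplifications. First, the bounding conditions enter the one-step analysis only through a lower bound on the optimal value of the subproblem, so one recursion suffices. Second, and this is the main point, that lower bound remains true when the envelope parameter is increased. We therefore get the recursion for every $\varphi_s$ with $\lambda\le s<1/(\rho+\eta)$ at no extra cost. Subtracting two of the resulting monotone sequences replaces the crossing argument and its prerequisites.

The proof also gives somewhat more than \cite{ZZZ}. The deterministic limit holds under all three conditions. The stochastic limit holds almost surely and in mean square, without level boundedness.

Section~\ref{sec:pre} compares two envelopes, and Section~\ref{sec:bounds} lists the bounding conditions. Section~\ref{sec:conv} proves the main theorem, and Section~\ref{sec:sto} treats the stochastic method. The appendix matches our constants and stepsizes with those of \cite{ZZZ}. No result of \cite{ZZZ} is used.

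\section{Preliminaries}\label{sec:pre}

\subsection{Weak convexity and subdifferentials}

A function $f$ is $\rho$-weakly convex if $f+\frac\rho2\|\cdot\|^2$ is convex. Its subgradients $g(x)\in\partial f(x)$ satisfy
\begin{equation}\label{eq:sub}
f(y)\ge f(x)+\langle g(x),y-x\rangle-\frac\rho2\|y-x\|^2,\qquad x,y\in\X,
\end{equation}
and the same holds for $h(x)\in\partial r(x)$ with modulus $\eta$. As in \cite{ZZZ}, subgradients are taken to exist at every point of $\X$. We also use the elementary fact that a lower semicontinuous $\mu$-strongly convex function $Q:\X\to\R$ has a unique minimizer $z$, and that
\begin{equation}\label{eq:strong}
Q(z)+\frac\mu2\|y-z\|^2\le Q(y),\qquad y\in\X .
\end{equation}

\subsection{The Moreau envelope at two parameters}

Put $\omega:=\rho+\eta$, and read $1/\omega$ as $\infty$ if $\omega=0$. For $0<s<1/\omega$, let
\begin{equation}\label{eq:env}
\varphi_s(x):=\min_{y\in\X}\Bigl\{\varphi(y)+\frac1{2s}\|y-x\|^2\Bigr\},
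\end{equation}
and let $\prox_{s,\varphi}(x)$ be the minimizer. The envelope is differentiable, with
\[
\nabla\varphi_s(x)=\tfrac1s\bigl(x-\prox_{s,\varphi}(x)\bigr);
\]
see \cite[Lemma 2.2]{DD}. We need this formula only to give a name to its right-hand side. By definition, $\varphi_s(x)$ is nonincreasing in $s$, and
\begin{equation}\label{eq:basic}
\varphi^*+\frac s2\|\nabla\varphi_s(x)\|^2\le\varphi_s(x)\le\varphi(x),\qquad x\in\X .
\end{equation}
A point $x$ is critical for \eqref{eq:problem} precisely when $x=\prox_{s,\varphi}(x)$.

\begin{lemma}[Two envelopes]\label{lem:two}
Let $0<\lambda<s<1/\omega$ and $c:=\frac1{2\lambda}-\frac1{2s}>0$. For every $x\in\X$,
\[
c\lambda^2\|\nabla\varphi_\lambda(x)\|^2\ \le\ \varphi_\lambda(x)-\varphi_s(x)\ \le\ cs^2\|\nabla\varphi_s(x)\|^2 .
\]
\end{lemma}

\begin{proof}
The two functions minimized in \eqref{eq:env} differ by $c\|y-x\|^2$. Evaluating each at the minimizer of the other gives
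\[
\varphi_s(x)\le\varphi_\lambda(x)-c\|\prox_{\lambda,\varphi}(x)-x\|^2,\qquad
\varphi_\lambda(x)\le\varphi_s(x)+c\|\prox_{s,\varphi}(x)-x\|^2 .\qedhere
\]
\end{proof}

\section{Subgradient upper bounding conditions}\label{sec:bounds}

From now on $\lambda\in(0,1/\omega)$ is fixed.

\begin{definition}[\cite{ZZZ}]
In each condition below the constants are nonnegative, and the inequality is required for all $x\in\X$, $g(x)\in\partial f(x)$ and $h(x)\in\partial r(x)$:
\begin{align*}
&\BDD && \|g(x)\|\le L_f;\\
&\Bd3 && \|g(x)+h(x)\|^2\le c_3[\varphi_\lambda(x)-\varphi^*]+c_4;\\
&\Bd4 && \|g(x)+h(x)\|^2\le c_5\|\nabla\varphi_\lambda(x)\|^2+c_6 .
\end{align*}
\end{definition}

To each condition we attach the following quantities.
\begin{center}
\begin{tabular}{lcccc}
\toprule
Condition & $G_k$ & $\tau$ & $\gamma_1$ & $\gamma_2$\\
\midrule
\BDD & $2L_f$ & $\rho+1/\lambda$ & $0$ & $4L_f^2/\lambda$\\
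\Bd3 & $\|g(x^k)+h(x^k)\|$ & $\eta$ & $c_3/\lambda$ & $c_4/\lambda$\\
\Bd4 & $\|g(x^k)+h(x^k)\|$ & $\eta$ & $2c_5/\lambda^2$ & $c_6/\lambda$\\
\bottomrule
\end{tabular}
\end{center}
In all three cases, using \eqref{eq:basic} for \Bd4, we have
\begin{equation}\label{eq:G}
G_k^2\le\lambda\Gamma_k,\qquad\text{where}\quad \Gamma_k:=\gamma_1[\varphi_\lambda(x^k)-\varphi^*]+\gamma_2 .
\end{equation}
The stepsizes are required to satisfy
\begin{equation}\label{eq:step}
\alpha_k(\eta+\tau)\le\tfrac12 .
\end{equation}
Every choice of $\lambda$ and $\alpha_k$ allowed in \cite[Theorem 4.1]{ZZZ} meets these requirements; see Appendix~\ref{app:const}.

\section{Convergence analysis}\label{sec:conv}

\subsection{Uniform recursion of Prox-SubGrad}

\begin{lemma}[One recursion for all $s\ge\lambda$]\label{lem:rec}
Assume \eqref{eq:step} and one of \BDD, \Bd3, \Bd4. For every $s\in[\lambda,1/\omega)$, the iterates \eqref{eq:alg} satisfy
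\begin{equation}\label{eq:rec}
\varphi_s(x^{k+1})\le\varphi_s(x^k)-\frac{(1-s\omega)\alpha_k}2\|\nabla\varphi_s(x^k)\|^2+\Gamma_k\alpha_k^2 .
\end{equation}
\end{lemma}

\begin{proof}
Drop the index $k$, and write $x^+=x^{k+1}$ and $\delta=\|x^+-x\|$. The point $x^+$ minimizes over $\X$ the $(\frac1\alpha-\eta)$-strongly convex function
\[
Q(y):=f(x)+\langle g(x),y-x\rangle+r(y)+\frac1{2\alpha}\|y-x\|^2 .
\]
We first bound its minimum from below. Under \Bd3 or \Bd4, use the subgradient inequality for $r$ at $x$. Under \BDD, use the one for $f$ at $x^+$. These give, respectively,
\begin{align}
Q(x^+)&\ge\varphi(x)-G\delta+\frac{1-\alpha\tau}{2\alpha}\delta^2,\label{eq:low1}\\
Q(x^+)&\ge\Bigl[\varphi(x^+)+\frac{\delta^2}{2\lambda}\Bigr]-G\delta+\frac{1-\alpha\tau}{2\alpha}\delta^2.\label{eq:low2}
\end{align}
Both $\varphi(x)$ and the bracket are at least $\varphi_\lambda(x)$, hence at least $\varphi_s(x)$. Minimizing the remaining quadratic in $\delta$ yields, in every case,
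\begin{equation}\label{eq:low}
\varphi_s(x)-Q(x^+)\le\frac{\alpha G^2}{2(1-\alpha\tau)} .
\end{equation}

Now let $p=\prox_{s,\varphi}(x)$. By \eqref{eq:strong}, \eqref{eq:sub} and the identity $\varphi(p)=\varphi_s(x)-\frac1{2s}\|p-x\|^2$,
\begin{equation}\label{eq:up}
Q(x^+)+\frac12\Bigl(\frac1\alpha-\eta\Bigr)\|p-x^+\|^2\le Q(p)\le\varphi_s(x)+\frac12\Bigl(\frac1\alpha+\rho-\frac1s\Bigr)\|p-x\|^2 .
\end{equation}
Taking $y=p$ in the definition of $\varphi_s(x^+)$ and then using \eqref{eq:up}, we obtain
\begin{equation}\label{eq:almost}
\begin{aligned}
\varphi_s(x^+)-\varphi_s(x)&\le\frac{\|p-x^+\|^2-\|p-x\|^2}{2s}\\
&\le\frac{\alpha}{1-\alpha\eta}\left[\frac{\varphi_s(x)-Q(x^+)}s-\frac{1-s\omega}2\|\nabla\varphi_s(x)\|^2\right].
\end{aligned}
\end{equation}
Insert \eqref{eq:low}. Then \eqref{eq:rec} follows, because $2(1-\alpha\eta)(1-\alpha\tau)\ge1$ by \eqref{eq:step} and $G^2/s\le\Gamma$ by \eqref{eq:G}.
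\end{proof}

\subsection{The convergence of Prox-SubGrad with square-summable stepsizes}

\begin{theorem}[{cf.\ \cite[Theorem 4.1]{ZZZ}}]\label{thm:main}
Let $0<\lambda<1/(\rho+\eta)$, and assume one of \BDD, \Bd3, \Bd4. Let $\{x^k\}$ be a finite or infinite run of Prox-SubGrad whose stepsizes satisfy \eqref{eq:step} and $S:=\sum_k\alpha_k^2<\infty$. Then $\sup_k\Gamma_k\le\Gamma_0e^{\gamma_1S}$, and the following hold for any $\gamma_3\ge\sup_k\Gamma_k$.
\begin{enumerate}
\item[\rm(i)] For every $T$,
\begin{equation}\label{eq:rate}
\min_{0\le k\le T}\|\nabla\varphi_\lambda(x^k)\|^2\le\frac2{1-\lambda\omega}\cdot
\frac{\varphi_\lambda(x^0)-\varphi^*+\gamma_3\sum_{k=0}^T\alpha_k^2}{\sum_{k=0}^T\alpha_k}.
\end{equation}
If $\alpha_k=\Delta/\sqrt{T+1}$ for $0\le k\le T$, the minimum is at most $R/\sqrt{T+1}$, where
\[
R:=\frac{2\bigl[\varphi_\lambda(x^0)-\varphi^*+\Delta^2\Gamma_0e^{\gamma_1\Delta^2}\bigr]}{(1-\lambda\omega)\Delta}.
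\]
\item[\rm(ii)] Under \Bd3 or \Bd4, with $M:=\sqrt{\lambda\gamma_3}$,
\[
\|g(x^k)+h(x^k)\|\le M\qquad\text{and}\qquad\|x^{k+1}-x^k\|\le\tfrac43M\alpha_k .
\]
\item[\rm(iii)] If $\sum_k\alpha_k=\infty$, then $\|\nabla\varphi_\lambda(x^k)\|\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
With $s=\lambda$, the recursion \eqref{eq:rec} gives $\Gamma_{k+1}\le(1+\gamma_1\alpha_k^2)\Gamma_k$. Hence $\Gamma_k\le\Gamma_0e^{\gamma_1S}$.

(i) Sum \eqref{eq:rec} with $s=\lambda$ over $0\le k\le T$, and use $\varphi_\lambda\ge\varphi^*$. For the constant stepsize, stop the run after step $T$, so that $S=\Delta^2$, and take $\gamma_3=\Gamma_0e^{\gamma_1\Delta^2}$.

(ii) The first bound is \eqref{eq:G}. In the notation of the preceding proof, \eqref{eq:strong} with $y=x$ reads $Q(x^+)+\frac{1-\alpha\eta}{2\alpha}\delta^2\le\varphi(x)$. Together with \eqref{eq:low1}, where $\tau=\eta$, this gives $(1-\alpha\eta)\delta\le\alpha G$. Finally, $\alpha\eta\le\frac14$ by \eqref{eq:step}.

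(iii) For each $s\in[\lambda,1/\omega)$, the sequence
\[
U_k(s):=\varphi_s(x^k)-\varphi^*+\sum_{j\ge k}\Gamma_j\alpha_j^2
\]
is finite and nonnegative. By \eqref{eq:rec} it decreases by at least $\frac12(1-s\omega)\alpha_k\|\nabla\varphi_s(x^k)\|^2$ at step $k$. It therefore converges, and $\sum_k\alpha_k\|\nabla\varphi_s(x^k)\|^2<\infty$. Fix one $s\in(\lambda,1/\omega)$. Then
\[
D_k:=\varphi_\lambda(x^k)-\varphi_s(x^k)=U_k(\lambda)-U_k(s)\ge0
\]
converges as well. The upper bound in Lemma~\ref{lem:two} gives $\sum_k\alpha_kD_k<\infty$. Since $\sum_k\alpha_k=\infty$, the limit of $D_k$ is $0$. The lower bound in Lemma~\ref{lem:two} now gives $\|\nabla\varphi_\lambda(x^k)\|\to0$.
\end{proof}

\begin{remark}
Part (ii) is included because it belongs to the statement in \cite{ZZZ}. It plays no role in (iii). This is why (iii) also holds under \BDD, a case in which \cite[Theorem 4.1]{ZZZ} asserts only the rate.
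\end{remark}

\begin{remark}\label{rem:crit}
The limit in (iii) implies that every accumulation point $\bar x$ is critical. Indeed, $p^k:=\prox_{\lambda,\varphi}(x^k)$ tends to $\bar x$ along the same subsequence as $x^k$, and $\varphi(p^k)\le\varphi(y)+\frac1{2\lambda}\|y-x^k\|^2$ for all $y\in\X$. Lower semicontinuity gives $\varphi(\bar x)\le\varphi(y)+\frac1{2\lambda}\|y-\bar x\|^2$, that is, $\bar x=\prox_{\lambda,\varphi}(\bar x)$.
\end{remark}

\section{Extension to stochastic subgradient methods}\label{sec:sto}

Now let $f(x)=\E_\xi f(x,\xi)$, where $f(\cdot,\xi)$ is $\rho(\xi)$-weakly convex and $\E\rho(\xi)\le\rho$. Let $g(x,\xi)\in\partial f(x,\xi)$ be a measurable selection. The method Sto-SubGrad is \eqref{eq:alg} with $g(x^k,\xi_k)$ in place of $g(x^k)$, where $\xi_0,\xi_1,\dots$ are independent copies of $\xi$. The initial point and the stepsizes are deterministic. We write $\E_k$ for expectation conditional on $\xi_0,\dots,\xi_{k-1}$.

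\subsection{Expected stochastic subgradient upper bounds}

\begin{definition}[\cite{ZZZ}]
Condition \BDDs\ requires $\|g(x,\xi)\|\le L_f(\xi)$ for all $x\in\X$, with $\E L_f(\xi)^2\le L_f^2$. Conditions \Bs3 and \Bs4 are \Bd3 and \Bd4 with the left-hand side replaced by $\E_\xi\|g(x,\xi)+h(x)\|^2$.
\end{definition}

Under each condition the mean $g(x):=\E_\xi g(x,\xi)$ exists. Averaging the subgradient inequalities of the functions $f(\cdot,\xi)$ shows that it satisfies \eqref{eq:sub}. Under \BDDs\ we also have $\|g(x)\|\le L_f$.

We keep $\tau$, $\gamma_1$, $\gamma_2$ and $\Gamma_k$ from Section~\ref{sec:bounds}. We set $G_k:=L_f+L_f(\xi_k)$ under \BDDs, and $G_k:=\|g(x^k,\xi_k)+h(x^k)\|$ otherwise. In place of \eqref{eq:G} we then have $\E_kG_k^2\le\lambda\Gamma_k$.

\subsection{Convergence analysis of Sto-SubGrad}

\begin{lemma}\label{lem:srec}
Assume \eqref{eq:step} and one of \BDDs, \Bs3, \Bs4. For every $s\in[\lambda,1/\omega)$,
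\begin{equation}\label{eq:srec}
\E_k\varphi_s(x^{k+1})\le\varphi_s(x^k)-\frac{(1-s\omega)\alpha_k}2\|\nabla\varphi_s(x^k)\|^2+\Gamma_k\alpha_k^2 .
\end{equation}
\end{lemma}

\begin{proof}
In the proof of Lemma~\ref{lem:rec}, define $Q$ with slope $g(x,\xi_k)$ and with the same constant term $f(x)$. The bounds \eqref{eq:low1}--\eqref{eq:low} hold for every realization; in \eqref{eq:low2} one uses the mean subgradient $g(x^+)$. The right-hand side of \eqref{eq:up} gains the term $\langle g(x,\xi_k)-g(x),p-x\rangle$, and \eqref{eq:almost} gains a deterministic multiple of it. This term has conditional mean zero, since $p$ depends only on $x$. Insert \eqref{eq:low}, apply $\E_k$, and use $\E_kG_k^2\le\lambda\Gamma_k$.
\end{proof}

\begin{theorem}[{cf.\ \cite[Theorem 5.1]{ZZZ}}]\label{thm:sto}
Let $0<\lambda<1/(\rho+\eta)$, and assume one of \BDDs, \Bs3, \Bs4. Let the stepsizes of Sto-SubGrad satisfy \eqref{eq:step} and $S:=\sum_k\alpha_k^2<\infty$, and put $\gamma_3:=\Gamma_0e^{\gamma_1S}$.
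\begin{enumerate}
\item[\rm(i)] Both bounds of Theorem~\ref{thm:main}{\rm(i)} hold for $\min_{0\le k\le T}\E\|\nabla\varphi_\lambda(x^k)\|^2$.
\item[\rm(ii)] If $\sum_k\alpha_k=\infty$, then $\nabla\varphi_\lambda(x^k)\to0$ in mean square and almost surely. Almost surely, every accumulation point of $\{x^k\}$ is critical.
\end{enumerate}
\end{theorem}

\begin{proof}
Take total expectations in \eqref{eq:srec}. For $s=\lambda$, induction shows that $\E\varphi_\lambda(x^k)$ is finite and that $\E\Gamma_{k+1}\le(1+\gamma_1\alpha_k^2)\E\Gamma_k$. Thus $\E\Gamma_k\le\gamma_3$, and summation proves (i).

For (ii), fix $s\in(\lambda,1/\omega)$ and define $D_k$ as before. Since $\varphi^*\le\varphi_s\le\varphi_\lambda$, all expectations involved are finite. The proof of Theorem~\ref{thm:main}(iii), applied to these expectations, gives $\E D_k\to0$. Moreover, for $t\in\{\lambda,s\}$, inequality \eqref{eq:srec} shows that
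\[
U_k(t):=\varphi_t(x^k)-\varphi^*+\E_k\sum_{j\ge k}\Gamma_j\alpha_j^2
\]
is a nonnegative supermartingale. By Doob's theorem, such a process converges almost surely to a finite limit. Hence $D_k=U_k(\lambda)-U_k(s)\ge0$ converges almost surely, and its limit is $0$ by Fatou's lemma. Lemma~\ref{lem:two} gives both modes of convergence, and Remark~\ref{rem:crit} gives the last assertion.
\end{proof}

\appendix
\section{Comparison with the original statements}

\subsection{Parameters and constants}\label{app:const}

In \cite{ZZZ} it is assumed that $\lambda<1/(\rho+2\eta)$. The stepsizes are $\alpha_k=\beta_k$, restricted in Lemma 4.1 there by $\alpha_k<1/(2(\rho+2\eta+1/\lambda))$ for \BDD\ and by $\alpha_k<1/(6\eta)$ otherwise. These restrictions imply $\lambda<1/\omega$ and \eqref{eq:step}. The leading factor $2/(1-\lambda(\rho+2\eta))$ of \cite{ZZZ} is at least the one in \eqref{eq:rate}.

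The constants $\gamma_1,\gamma_2$ are left unspecified in \cite{ZZZ}. Our table lists the values that their proof produces, with $c_3=2c_5/\lambda$ and $c_4=c_6$ under \Bd4. Their constant $M_1$, which is defined when $\gamma_1>0$, satisfies
\[
M_1\ge\sqrt{c_3\gamma_3/\gamma_1+c_4}=\sqrt{\lambda\gamma_3+c_4}\ge M .
\]
So Theorem~\ref{thm:main}(ii) implies their bounds $M_1$ and $2M_1\alpha_k$. In the stochastic case, where they write $\gamma_4,\gamma_5$ for $\gamma_1,\gamma_2$, the inequality $e^t\le1+te^t$ gives
\[
\Gamma_0e^{\gamma_1S}\le\gamma_2+\gamma_1\bigl[\varphi_\lambda(x^0)-\varphi^*+\gamma_2S\bigr]e^{\gamma_1S},
\]
which is at most their constant $\gamma_6$.

\subsection{Large initial stepsizes}

The statement of \cite[Theorem 5.1]{ZZZ} does not repeat the stepsize restrictions of the lemmas behind it. Theorem~\ref{thm:sto} also holds without \eqref{eq:step}, with larger $\gamma_1,\gamma_2$, provided only that $\alpha_k\eta<1$, so that the subproblems are strongly convex.

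Since $\alpha_k\to0$, only finitely many steps violate \eqref{eq:step}. At such a step \eqref{eq:almost} still holds, with its additional mean-zero term. Under \Bs3 or \Bs4 so does \eqref{eq:low}, because $\tau=\eta$. Under \BDDs, applying \eqref{eq:sub} along finer and finer subdivisions of a segment shows that $f$ is $L_f$-Lipschitz on $\X$. Therefore
\[
Q(x^+)\ge\varphi(x^+)-G\delta+\frac{\delta^2}{2\alpha}\ge\varphi^*-\frac{\alpha G^2}2,
\]
and $\varphi_s(x)-Q(x^+)\le\varphi_\lambda(x)-\varphi^*+\alpha G^2/2$. In each case the conditional mean of the error in \eqref{eq:almost} is bounded by an affine function of $\varphi_\lambda(x)-\varphi^*$, uniformly in $s\ge\lambda$. Enlarging $\gamma_1,\gamma_2$ to cover these finitely many steps restores \eqref{eq:srec}, which is the only property of the iteration used in the proof of Theorem~\ref{thm:sto}. For $\alpha_k=\Delta/\sqrt{T+1}$ only finitely many horizons $T$ are affected, so $R$ can still be chosen independently of $T$.

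\end{document}
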